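# What Do Extra Principal Components Price? Idiosyncratic Volatility and Spurious Risk Premia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Users of the three-pass estimator of risk premia guard against omitted factors by including extra principal components. We show that these components assign a premium to comovement with idiosyncratic volatility, even for a factor that is uncorrelated with every return. If the factor's measurement error has tail index $a$, root-$T$ inference survives $o(T^{(a-2)/(2a-2)})$ components, and this order is sharp. We also derive the exact limit of the spurious premium for a proportional number of components, for ridge, and for the all-asset mimicking portfolio. A placebo estimate computed from randomly signed returns removes it.

## I Theoretical Results

Giglio and Xiu (2021) estimate the risk premium of an observed factor by controlling for principal components (PCs) of returns. Their Internet Appendix (Giglio and Xiu (2020), henceforth GX) favors using too many PCs over too few. Its Theorem I.2 shows that $o(n\wedge T)$ PCs preserve consistency when the factor's measurement error is i.i.d. and *independent* of idiosyncratic returns.

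Independence is much stronger than zero correlation. Idiosyncratic volatility has a large common component (Herskovic et al. (2016)), and a liquidity or macroeconomic factor may well move with it. We ask what the extra PCs estimate in that case.

We begin by bounding their effect without independence, and then show that the bound is attained. Next, we compute the limit when a fixed share of the spectrum is used. The section ends with a correction.

### I.1 The Estimator as a Function of the Number of Components

There are $n$ excess returns, $p\ge1$ latent factors, and one observed factor:

$$r_t=\beta\gamma+\beta v_t+u_t,\qquad g_t=g_0+\eta v_t+z_t,\qquad t=1,\dots,T.$$

The loadings $\beta$ are deterministic and have rank $p$. The quantities $p,\gamma,\eta,g_0$ are fixed, and the target is $\eta\gamma$.

Let $R$ and $U$ be the $n\times T$ matrices of $r_t$ and $u_t$, and let $F$ be the $T\times p$ matrix of $f_t=\gamma+v_t$. Stack $g_t$ and $z_t$ in $g,z\in\mathbb R^T$. With $\iota$ the vector of ones, put $M=I-T^{-1}\iota\iota^\top$, $\bar R=RM$, and $\bar r=R\iota/T$.

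Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A=\bar R^\top\bar R$, with orthonormal eigenvectors $\xi_j$. The three-pass estimator with $k$ PCs is

$$\widehat\gamma_g(k)=\sum_{j\le k}\widehat\eta_j\widehat\gamma_j,\qquad \widehat\eta_j=T^{-1/2}\xi_j^\top g,\qquad \widehat\gamma_j=T^{1/2}\lambda_j^{-1}\xi_j^\top\bar R^\top\bar r .$$

Here $\widehat\gamma_j$ is the sample Sharpe ratio of the $j$th PC. Equivalently, $\widehat\gamma_g(k)$ is minus the sample covariance of $g$ with the fitted stochastic discount factor

$$\widehat m(k)=\iota-T^{1/2}\sum_{j\le k}\widehat\gamma_j\xi_j .$$

The ridge and all-asset estimators are

$$\widehat\gamma_g^{\rm ridge}(\mu)=\sum_{j:\lambda_j>0}\frac{\lambda_j}{\lambda_j+\mu}\,\widehat\eta_j\widehat\gamma_j,\qquad \widehat\gamma_g^{\rm all}=\widehat\gamma_g^{\rm ridge}(0).$$

The latter is the average return of the least-squares mimicking portfolio, with minimum-norm weights when $n\ge T$.

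We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $C$ for a generic constant. For $y\in\mathbb R^T$, let $y_{[l]}$ be the root mean square of its $l$ largest entries in absolute value.

### I.2 Bounding the Effect of Extra Components

**Assumption I.1.**

*(i) Conditionally on $U$, the $v_t$ are independent, with $\mathrm E(\|v_t\|^4\mid U)\le C$ and $\lambda_{\min}(\mathrm{Var}(v_t\mid U))\ge 1/C$.*

*(ii) For every diagonal matrix $S$ with diagonal entries $\pm1$, $(F,z,US)$ has the same law as $(F,z,U)$.*

*(iii) $\|U\|^2=O_p(\rho\,\lambda_{\min}(\beta^\top\beta))$ for a sequence of positive integers $\rho$.*

Part (ii) says that the sign of the whole vector $u_t$ is a fair coin flip. It excludes skewness and serial correlation in $u_t$. It allows arbitrary cross-sectional dependence, heavy tails, and a time-varying covariance matrix that depends on $z$ in any way. Part (iii) defines $\rho$. With pervasive factors and $\|U\|^2=O_p(n+T)$, one can take $\rho\asymp1+T/n$.

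**Theorem I.1.** *Suppose Assumption I.1 holds, $k>p$, $\mathrm P(\lambda_k>\lambda_{k+1})\to1$, and $\delta=(k+\rho)/T\to0$. Then*

$$\sum_{j=p+1}^k\widehat\gamma_j^2=O_p(\delta),\qquad \sum_{j=p+1}^k\widehat\eta_j^2=O_p\big(\delta(1+z_{[k+\rho]}^2)\big),$$

*and hence*

$$\max_{p\le j\le k}|\widehat\gamma_g(j)-\widehat\gamma_g(p)|=O_p\big(\delta(1+z_{[k+\rho]})\big).\tag{I.1}$$

*If $\sup_t\mathrm P(|z_t|>y)\le Cy^{-a}$ for some $a>2$ and all $y>0$, the right-hand side is $O_p(\delta^{1-1/a})$. It is then $o_p(T^{-1/2})$ whenever*

$$k+\rho=o\big(T^{(a-2)/(2a-2)}\big).\tag{I.2}$$

Because (I.1) is uniform, it covers any data-dependent choice between $p$ and $k$ PCs. If only $\|z\|^2=O_p(T)$, the bound is $O_p(\delta^{1/2})$. Consistency therefore needs neither independence nor the lower bound on noise eigenvalues that GX impose.

Independence does matter for inference. Suppose $z_t$ is i.i.d. with mean zero and finite variance, and is independent of $(F,U)$. The proof then gives

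$$\widehat\gamma_g(k)-\widehat\gamma_g(p)=O_p\big((\rho\delta/T)^{1/2}\big).\tag{I.3}$$

For bounded $\rho$, every $k=o(T)$ preserves the limiting distribution in this case.

Moon and Weidner (2015) and Barigozzi and Cho (2020) study overestimated factor numbers in other problems. The closest result is that of Liao et al. (2026), who prove root-$T$ normality in a factor-augmented regression with a fixed number of extra PCs. They use local laws from random matrix theory and do not need symmetry. They do need noise with constant covariance and regression errors independent of the panel. Theorem I.1 lets the number of PCs grow, drops both restrictions, and uses no random matrix theory.

### I.3 Limiting Distribution at the Critical Number of Components

We now show that (I.2) cannot be improved, even with i.i.d. data and pervasive factors.

**Assumption I.2.** *For some $a,b>2$,*

$$u_t=d_t^{1/2}\varepsilon_t,\qquad z_t=d_t^{\,b/a}-\frac a{a-1}.$$

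*The sequences $\varepsilon_t$, $d_t$, $v_t$ are i.i.d. and mutually independent, with $\varepsilon_t\sim\mathcal N(0,I_n)$ and $\mathrm P(d_t>y)=y^{-b}$ for $y\ge1$. The vector $v_t$ has mean zero, nonsingular covariance $\Sigma^v$, and a finite moment of some order $a'>\max(a,4)$. Moreover, $T=O(n)$ and $\lambda_{\min}(\beta^\top\beta)\ge n/C$.*

Here $z_t$ has mean zero and tail index $a$. It is uncorrelated with every return at every lead and lag.

**Theorem I.2.** *Suppose Assumption I.2 holds and $k=p+N$, where $T^{1/b}=O(N)$ and $N=o(T)$. Let $\mathcal T=\{t:d_t>(T/N)^{1/b}\}$, which consists of the $N(1+o_p(1))$ most volatile dates.*

*(a) The extra PCs erase the discount factor on $\mathcal T$:*

$$\sum_{t\in\mathcal T}\widehat m_t(k)^2+\sum_{t\notin\mathcal T}\big(\widehat m_t(k)-\widehat m_t(p)\big)^2=o_p(N).$$

*(b) The bound of Theorem I.1 is attained:*

$$\widehat\gamma_g(k)-\widehat\gamma_g(p)=\Big(\frac a{a-1}+o_p(1)\Big)\Big(\frac NT\Big)^{1-1/a}.$$

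*(c) If $b\ge(2a-2)/(a-2)$ and $N/T^{(a-2)/(2a-2)}\to\tau\in(0,\infty)$, then*

$$T^{1/2}\big(\widehat\gamma_g(k)-\eta\gamma\big)\xrightarrow{\mathcal L}\mathcal N\Big(\frac a{a-1}\tau^{1-1/a},\ \Phi\Big),$$

*where $\Phi=\eta\Sigma^v\eta^\top+\mathrm{Var}(z_t)\,\gamma^\top(\Sigma^v)^{-1}\gamma$.*

Part (a) explains the bias. In aggregate, $N$ extra PCs set the fitted state prices of $N$ volatile dates to zero. A factor that pays off on those dates then looks cheap, so it appears to earn a premium.

The standard errors need not reveal the problem. The sample analogue of $\Phi$ is

$$\sum_{j\le k}\widehat\eta_j^2+\Big(T^{-1}\|Mg\|^2-\sum_{j\le k}\widehat\eta_j^2\Big)\sum_{j\le k}\widehat\gamma_j^2 .$$

By Theorem I.1, the extra PCs change it by only $o_p(1)$.

Hu et al. (2025) show that a heavy-tailed common scale creates spurious eigenvalues and distorts estimates of the number of factors. Theorem I.2 determines what such components do to prices.

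### I.4 Allowing for a Proportional Number of Components

When a fixed share of the spectrum is used, bounded variation in volatility is enough to destroy consistency.

**Assumption I.3.** *We have $u_t=d_t^{1/2}\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $\mathcal N(0,I_n)$ and independent of a fixed stationary ergodic process $(v_t,z_t,d_t)$. This process has finite second moments, $\mathrm{Var}(v_t)$ is nonsingular, and*

$$1/C\le d_t\le C,\qquad \mathrm Ez_t=0,\qquad \mathrm E(v_t\mid d_t)=0,\qquad \mathrm E(v_tz_t\mid d_t)=0.$$

*Moreover, $T/n\to c\in(0,\infty)$ and $\lambda_{\min}(\beta^\top\beta)\to\infty$.*

We use two known facts. First, the spectral distribution of $UU^\top/n$ converges to a law $\mathcal F$ whose Stieltjes transform $s(\zeta)=\int(x-\zeta)^{-1}\mathcal F(dx)$ solves

$$\zeta=-\frac1s+c\,\mathrm E\frac{d_t}{1+d_ts}\tag{I.4}$$

(Silverstein and Bai (1995)). Second, $s$ extends continuously from the upper half-plane to $(0,\infty)$. On that interval $\mathcal F$ has density $\pi^{-1}\operatorname{Im}s$ and total mass $1\wedge c$ (Silverstein and Choi (1995)).

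For $\kappa\in(0,1\wedge c)$, let $x_\kappa$ be the largest solution of $\mathcal F((x,\infty))=\kappa$. For $\operatorname{Im}\zeta>0$ or $\zeta<0$, define

$$B(\zeta)=-\frac{\mathrm E(z_tq_t)}{\mathrm E(q_t)},\qquad q_t=\frac1{1+d_ts(\zeta)}.$$

**Theorem I.3.** *Under Assumption I.3, there is a finite signed measure $\nu$, compactly supported in $[0,\infty)$, such that $B(\zeta)=\int(x-\zeta)^{-1}\nu(dx)$. Furthermore:*

*(a) For all but countably many $\kappa\in(0,1\wedge c)$, if $k/n\to\kappa$, then*

$$\widehat\gamma_g(k)\xrightarrow{p}\eta\gamma+\Delta(\kappa),\qquad \Delta(\kappa)=\int_{(x_\kappa,\infty)}x^{-1}\nu(dx).$$

*(b) If a possibly data-dependent $\mu>0$ satisfies $\mu/n+n/\mu=O_p(1)$, then*

$$\widehat\gamma_g^{\rm ridge}(\mu)=\eta\gamma+B(-\mu/n)+o_p(1).$$

*(c) If $c\ne1$, then*

$$\widehat\gamma_g^{\rm all}\xrightarrow{p}\eta\gamma-\frac{\mathrm E[z_t/(d_t+\theta)]}{\mathrm E[1/(d_t+\theta)]}.$$

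*Here $\theta=0$ if $c<1$, and $\theta>0$ solves $\mathrm E[d_t/(d_t+\theta)]=1/c$ if $c>1$.*

*(d) Suppose $\mathrm E(z_t\mid d_t)$ is nondecreasing in $d_t$ and not almost surely constant. Then the biases in (a)–(c) are strictly positive, and $\Delta$ is strictly increasing.*

The signs reverse for a factor that falls with volatility. All the biases vanish if $\mathrm E(z_t\mid d_t)=0$.

For least squares with fewer regressors than observations, the underlying mechanism is known: an intercept is biased when leverage scores covary with residuals. See Lei and Ding (2021) and, for two-step estimators, Cattaneo et al. (2019). The case $c>1$ of part (c) is an instance of it. Those results do not cover regressors selected by PCA. Our proof studies eigenvector-weighted spectral measures through their Stieltjes transforms, as in Ledoit and Péché (2011) and in Green and Romanov's (2024) analysis of the prediction risk of PC regression.

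### I.5 Removing the Spurious Premium

Draw i.i.d. fair signs $S_t^*$ independently of the data, replace $r_t$ by $S_t^*r_t$, and leave $g_t$ unchanged. Recompute the estimator with the same $k$ or $\mu$, and call the result the *placebo*. The *corrected estimator* is the original estimate minus the placebo.

The random signs remove the true premium but preserve the comovement of $g_t$ with volatility. The device is borrowed from the wild bootstrap (Wu (1986), Liu (1988)). It requires neither $p$ nor an estimate of volatility.

**Theorem I.4.**

*(a) In the setting of Theorem I.2(c), $T^{1/2}$ times the error of the corrected estimator converges in law to $\mathcal N(0,\Phi)$.*

*(b) In each of Theorem I.3(a)–(c), the corrected estimator converges in probability to $\eta\gamma$. In case (a), countably many $\kappa$ are again excluded.*

*(c) Suppose Assumption I.1(ii) holds and $\|z\|^2=O_p(T)$. Let the $v_t$ be i.i.d. and independent of $(z,U)$, with mean zero, nonsingular covariance, and finite fourth moments. If $\mu>0$ is deterministic, $\|U\|^2=O_p(\mu)$, and $\mu=O(\lambda_{\min}(\beta^\top\beta))$, then the corrected ridge estimator equals $\eta\gamma+O_p(T^{-1/2})$.*

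We do not establish a root-$T$ rate for the corrected three-pass estimator beyond the critical order of $k$.

## II Implications for Empirical Work

### II.1 Size of the Effect

The critical number of PCs is of order $T^{1/3}$ when $a=4$ and $T^{1/4}$ when $a=3$. For forty years of monthly data, these powers are about 8 and 5.

For an example of Theorem I.3, let idiosyncratic volatility double on 20% of dates, so that $d_t\in\{1,4\}$. Let $g_t$ be the standardized indicator of those dates. Its risk premium and its population mimicking portfolio are both zero. Yet the all-asset estimate converges to 0.26 standard deviations per period when $c=2$, and to $6/17\approx0.35$ whenever $c<1$.

### II.2 Ridge and Robustness Checks

Section III.5 of GX sets the ridge penalty to $\lambda_{2\check p}$, where $\check p$ is the baseline number of PCs. Under Assumption I.3 with fixed $2\check p>p$, this eigenvalue is of exact order $n$. Under the condition of Theorem I.3(d), that ridge estimator is therefore inconsistent even though $\check p$ is fixed.

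More generally, a drift in the estimates as PCs are added need not indicate omitted factors. In Table III.9 of GX, the liquidity premium is 0.37, 0.32, and 0.23 with 7, 10, and 13 PCs, and 0.20 with ridge. This is the direction predicted for a factor that falls in volatile months. We have not tested that explanation, and sampling error or weak factors could produce the same pattern. Reporting the placebo alongside each estimate would help distinguish them.

## III Technical Lemmas and Their Proofs

Let $P_Z$ be the projector onto the column space of $Z$. Define

$$\Lambda=\beta^\top\beta,\qquad W=U^\top\beta\Lambda^{-1},\qquad \widetilde F=F+W,\qquad K=U^\top(I-P_\beta)U.$$

Then

$$R^\top R=\widetilde F\Lambda\widetilde F^\top+K,\qquad A=MR^\top RM.\tag{III.1}$$

Put $X=(\iota:F)$, with rows $x_t^\top$, and $\widetilde X=(\iota:\widetilde F)$. With $e_1$ the first coordinate vector, let

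$$J=I-P_{\widetilde X},\qquad \psi=(\widetilde X^\top\widetilde X/T)^{-1}e_1,\qquad m=\widetilde X\psi,\qquad h=\iota-m.$$

Since $\widetilde X^\top m=Te_1$, we have $\iota^\top h=0$ and $R^\top Rm=Km$. Hence

$$MR^\top R\iota=Ah+MKm.\tag{III.2}$$

Write

$$P_{1:k}=\sum_{j\le k}\xi_j\xi_j^\top,\qquad A_k^+=\sum_{j\le k}\lambda_j^{-1}\xi_j\xi_j^\top,\qquad P=P_{1:k}-P_{1:p},\qquad P_\perp=M-P_{1:p}.$$

A superscript $\circ$ denotes the corresponding eigenvalues and projectors of $R^\top R$. By (III.2), the vector $h_k=\iota-\widehat m(k)$ satisfies

$$h_k=P_{1:k}h+A_k^+Km,\qquad \widehat\gamma_g(k)=g^\top h_k/T,\qquad \|h_k\|^2=T\sum_{j\le k}\widehat\gamma_j^2.\tag{III.3}$$

Assumption I.1(ii) holds in all our settings. We may therefore write $U=U^0S$, where $S$ is a diagonal matrix of i.i.d. fair signs independent of all other primitive variables, and replacing $U$ by $U^0$ preserves the law of the model. Call a function of those other variables *sign-free*.

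We have $K=SK^0S$ with $K^0$ sign-free. Choose the nested projectors onto the top $l$ eigenvectors of $K$ as $\Pi_l=S\Pi_l^0S$, which also settles ties.

Suppose $H=SH^0S$, where $H^0$ is symmetric (possibly complex), and $H^0$ and the real vectors $y,y'$ are sign-free. Averaging over $S$ gives

$$\mathrm E_S\,y^\top Hy'=\sum_tH_{tt}y_ty_t',\qquad \mathrm E_S\Big|y^\top Hy'-\sum_tH_{tt}y_ty_t'\Big|^2\le2\sum_{s\ne t}|H_{st}|^2y_s^2y_t'^2.\tag{III.4}$$

**Lemma 1.** *Suppose $X^\top X/T$ and its inverse are $O_p(1)$, and Assumption I.1(iii) holds with $\rho=o(T)$. Then $\|W\|=O_p(\rho^{1/2})$, $\|\psi\|=O_p(1)$, $\lambda_{p+1}\le\|K\|$, and $T\lambda_{\min}(\Lambda)/\lambda_p=O_p(1)$. Moreover:*

*(a) $\|P_\perp-J\|+\|P^\circ_{1:p}-P_{\widetilde F}\|=O_p(\rho/T)$.*

*(b) $\|P_\perp\widetilde F\|+\|(I-P^\circ_{1:p})\widetilde F\|+\|P_\perp h\|+\|h_p-h\|=O_p(\rho T^{-1/2})$.*

*(c) $\|AP_\perp-JKJ\|\le2\|K\|\,\|P_\perp-J\|$.*

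*Proof.* We have $\|W\|^2\le\|U\|^2/\lambda_{\min}(\Lambda)=O_p(\rho)=o_p(T)$. Hence $\widetilde X^\top\widetilde X/T$ and $\widetilde F^\top M\widetilde F/T$ are $O_p(1)$, as are their inverses. This bounds $\psi$ and gives $\|m\|+\|h\|=O_p(T^{1/2})$. The eigenvalue bounds follow from (III.1) and Weyl's inequality.

Let $Q=P_{M\widetilde F}=M-J$. Then

$$(I-Q)P_{1:p}=(I-Q)AA_p^+=(I-Q)MKMA_p^+.$$

The projectors $Q$ and $P_{1:p}$ have equal rank, so $\|P_{1:p}-Q\|\le\|K\|/\lambda_p=O_p(\rho/T)$. The same argument with $I$ in place of $M$ completes (a).

Part (b) follows from (a), from $J\widetilde F=0$ and $Jh=0$, and from $h_p-h=-P_\perp h+A_p^+Km$.

Finally, $AJ=MKJ$ gives

$$AP_\perp-JKJ=AP_\perp(P_\perp-J)+(P_\perp-J)KJ,$$

which proves (c). □

The next lemma transfers bounds from the eigenvectors of $K$ to those of a low-rank perturbation of $K$. Its conclusion does not depend on the size of any eigenvalue gap.

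**Lemma 2.** *Let $Z$ have $T$ rows, and let $l_0\le l_1<T$. Let $\mathcal P$ project onto the span of orthonormal vectors $\xi$, each of which satisfies $(\lambda I-K)\xi\in\operatorname{col}(Z)$ for some $\lambda>\lambda_{l_0+1}(K)$. Suppose that, for some $L\ge0$,*

$$\|\Pi_ly\|^2\le L^2\lambda_{\min}\big(Z^\top(\Pi_l-\Pi_{l_0})Z\big)\quad\text{for all }l>l_1.$$

*Then*

$$\|\mathcal Py\|\le\|\Pi_{l_1}y\|+L\big(\|\mathcal PZ\|_{\rm F}+\|\Pi_{l_0}Z\|_{\rm F}\big).$$

*Proof.* Fix $\xi$ and write $(\lambda I-K)\xi=Zw$. Then $(I-\Pi_{l_0})\xi=\Omega Zw$, where

$$\Omega=\sum_{l>l_0}\frac{\Pi_l-\Pi_{l-1}}{\lambda-\lambda_l(K)}=\sum_{l>l_0}c_l(\Pi_l-\Pi_{l_0}),\qquad c_l\ge0.$$

The second form follows by summation by parts, because the weights $(\lambda-\lambda_l(K))^{-1}$ are positive and nonincreasing in $l$.

Put $y'=(I-\Pi_{l_1})y$ and $\Gamma=Z^\top\Omega Z$. The hypothesis and the superadditivity of $\lambda_{\min}$ give

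$$y'^\top\Omega y'\le\sum_{l>l_1}c_l\|\Pi_ly\|^2\le L^2\lambda_{\min}(\Gamma).$$

By the Cauchy–Schwarz inequality,

$$(y'^\top\xi)^2=(y'^\top\Omega Zw)^2\le L^2\lambda_{\min}(\Gamma)\,w^\top\Gamma w\le L^2\|\Gamma w\|^2=L^2\|Z^\top(I-\Pi_{l_0})\xi\|^2.$$

Summing over $\xi$ gives $\|\mathcal Py'\|\le L\|\mathcal P(I-\Pi_{l_0})Z\|_{\rm F}$. The triangle inequality finishes the proof. □

**Lemma 3.** *Under the conditions of Theorem I.1, put $l_0=k+\rho$ and*

$$\|y\|_\star=\max_{l_0\le l\le T}l^{-1/2}\|\Pi_ly\|.$$

*(a) Lemma 1 applies, and $\|\iota\|_\star+\|m\|_\star=O_p(1)$.*

*(b) For every sign-free $y$ and every $L>0$, $\mathrm P\big(\|y\|_\star^2>2(1+L)y_{[l_0]}^2\big)\le4/L^2$.*

*(c) $\sup_{y\ne0}(\|Py\|+\|P^\circ y\|)/\|y\|_\star=O_p(l_0^{1/2})$.*

*Proof.* Let $\Gamma_l=\sum_t(\Pi_l)_{tt}\mathrm E(x_tx_t^\top\mid U^0)$. By Assumption I.1(i), its eigenvalues lie in $[l/C,Cl]$. We claim that

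$$\mathrm E\|X^\top\Pi_lX-\Gamma_l\|_{\rm F}^2\le Cl.$$

This follows from $\sum_{s,t}(\Pi_l)_{st}^2=l$, using (III.4) for the terms with $s\ne t$ and conditional independence for those with $s=t$.

Apply Chebyshev's inequality at $l=L_1,2L_1,4L_1,\dots$ and at $l=T$, and use monotonicity in $l$ between these points. With probability at least $1-C/L_1$, the eigenvalues of $X^\top\Pi_lX$ lie in $[l/C,Cl]$ for all $L_1\le l\le T$. The case $l=T$ verifies the hypothesis of Lemma 1, so $\|W\|_{\rm F}^2=O_p(l_0)$.

Consequently, for every $\epsilon>0$ there is an integer $L$ such that, with probability at least $1-\epsilon$ for large $T$,

$$\|\Pi_l\widetilde X\|_{\rm F}^2\le Ll\quad(l\ge l_0),\qquad \lambda_{\min}\big(\widetilde X^\top(\Pi_l-\Pi_{l_0})\widetilde X\big)\ge l/L\quad(l\ge Ll_0).\tag{III.5}$$

The second bound holds because its left-hand side is at least $\frac12\lambda_{\min}(X^\top\Pi_lX)-\|W\|^2-\|\Pi_{l_0}\widetilde X\|^2$. The first bound proves (a).

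For (b), the diagonal entries of $\Pi_l$ lie in $[0,1]$ and sum to $l$. Thus $\sum_t(\Pi_l)_{tt}y_t^2\le l\,y_{[l_0]}^2$ for $l\ge l_0$. Also $\max_ty_t^2\le l_0y_{[l_0]}^2$. By (III.4), the conditional variance of $\|\Pi_ly\|^2$ is at most $2l_0l\,y_{[l_0]}^4$, so

$$\mathrm P\big(\|\Pi_ly\|^2>(1+L)l\,y_{[l_0]}^2\big)\le 2l_0/(L^2l).$$

Sum over $l=2^il_0$ and use monotonicity. The event is empty at $l=T$.

For (c), interlacing and $A\succeq MKM$ give, for $j\le k$ and with probability approaching one,

$$\lambda_j^\circ\ge\lambda_j>\lambda_{k+1}\ge\lambda_{k+2}(K)\ge\lambda_{l_0+1}(K).$$

By (III.1), Lemma 2 applies to $P$ with $Z=\widetilde X$, and to $P^\circ$ with $Z=\widetilde F$. On the event (III.5), its hypothesis holds for every $y$ with $l_1=Ll_0$ and constant $L^{1/2}\|y\|_\star$. Finally, $P\iota=0$ and Lemma 1(b) give $\|P\widetilde X\|_{\rm F}+\|P^\circ\widetilde F\|_{\rm F}=O_p(l_0^{1/2})$. □

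**Lemma 4.** *If $\lambda_k>0$, then*

$$\Big(1+\sum_{j\le k}\widehat\gamma_j^2\Big)\big(1-T^{-1}\|P^\circ_{1:k}\iota\|^2\big)\le1.$$

*Proof.* Let $O$ and $O^\circ$ contain the top $k$ left singular vectors of $\bar R$ and $R$. Since $RR^\top=\bar R\bar R^\top+T\bar r\bar r^\top$, the matrix determinant lemma and interlacing give

$$\Big(1+\sum_{j\le k}\widehat\gamma_j^2\Big)\prod_{j\le k}\lambda_j=\det(O^\top RR^\top O)\le\prod_{j\le k}\lambda_j^\circ,$$

$$\big(1-T^{-1}\|P^\circ_{1:k}\iota\|^2\big)\prod_{j\le k}\lambda_j^\circ=\det(O^{\circ\top}\bar R\bar R^\top O^\circ)\le\prod_{j\le k}\lambda_j.$$

Multiply the two inequalities. □

## IV Proofs of Theorems in I

***Proof of Theorem I.1.*** Let $\pi_0=\|P_{\widetilde F}\iota\|^2/T$. The vector $m$ is the multiple of $(I-P_{\widetilde F})\iota$ whose entries sum to $T$. Therefore

$$(1-\pi_0)^{-1}=\|m\|^2/T=1+\|h\|^2/T=O_p(1).$$

Lemma 3 gives $\|P^\circ\iota\|^2=O_p(T\delta)$. Together with Lemma 1(a), this yields $\|P^\circ_{1:k}\iota\|^2/T=\pi_0+O_p(\delta)$. By Lemma 4,

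$$\sum_{j\le k}\widehat\gamma_j^2\le\|h\|^2/T+O_p(\delta).$$

By (III.3) and Lemma 1(b), $\sum_{j\le p}\widehat\gamma_j^2=\|h\|^2/T+O_p(\delta)$. Subtracting proves the first bound.

Next, $\sum_{j=p+1}^k\widehat\eta_j^2=\|Pg\|^2/T$. Lemma 1 gives $\|PF\|\le\|P\widetilde F\|+\|W\|=O_p(\rho^{1/2})$, and Lemma 3 gives $\|Pz\|=O_p(l_0^{1/2}z_{[l_0]})$. This proves the second bound, and (I.1) follows by Cauchy–Schwarz.

Under the tail condition, put $y=\delta^{-1/a}$. Then

$$l_0\,\mathrm Ez_{[l_0]}^2\le l_0y^2+\sum_t\mathrm E\big(z_t^21\{|z_t|>y\}\big)\le l_0y^2+CTy^{2-a}\le Cl_0y^2.$$

Hence $z_{[l_0]}=O_p(\delta^{-1/a})$, which gives the remaining statements.

For (I.3), we have $\|h_k-h_p\|=O_p((T\delta)^{1/2})$. Under independence, $z^\top(h_k-h_p)$ has the same order. Also $\|F^\top(h_k-h_p)\|\le\|PF\|\,\|h_k-h_p\|$. Dividing by $T$ gives (I.3). □

Under Assumptions I.2 and I.3, let $D=\operatorname{diag}(d_t)$. We can write

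$$K=D^{1/2}\mathcal E^\top\mathcal ED^{1/2},$$

where $\mathcal E$ is an $(n-p)\times T$ standard Gaussian matrix independent of $(F,z,D,W)$. Given $(F,z,D)$, the rows of $W$ are independent $\mathcal N(0,d_t\Lambda^{-1})$. We use two standard Gaussian bounds.

- **(G1)** With probability at least $1-2e^{-y^2/2}$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie between $|\sqrt{n_1}-\sqrt{n_2}|-y$ and $\sqrt{n_1}+\sqrt{n_2}+y$ (Davidson and Szarek (2001)).
- **(G2)** The sample second-moment matrix $\widehat\Sigma$ of $n$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\mathrm E\|\widehat\Sigma-\Sigma\|\le C\big((\|\Sigma\|\operatorname{tr}\Sigma/n)^{1/2}+\operatorname{tr}\Sigma/n\big)$ (Koltchinskii and Lounici (2017)).

***Proof of Theorem I.2.*** By (G1) and $\max_td_t=O_p(T^{1/b})$, we have $\|U\|^2=O_p(n\rho)$ with $\rho=\lceil T^{1/b}\rceil=o(T^{1/2})$. Thus Assumption I.1 holds and $l_0=O(N)$. The matrix $R$ has a density, so $\lambda_k>\lambda_{k+1}$ almost surely for large $T$. Also $\|W\|_{\rm F}^2=O_p(T/n)=O_p(1)$. Put

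$$d_*=(T/N)^{1/b}\to\infty,\qquad \mathcal A=\frac{AP_\perp}{nd_*},\qquad \mathcal K=\frac K{nd_*},\qquad \mathcal D=\frac D{d_*}.$$

*Step 1: comparison with $\mathcal D$.* Since $\mathrm Ed_t^2<\infty$ and $T=O(n)$, we have $\mathrm E\|K\|_{\rm F}^2=O(Tn^2)$. Applying (III.4) to $K^2$ gives $\mathrm E\|KX\|_{\rm F}^2=O(Tn^2)$. Hence $\|K\widetilde X\|=O_p(nT^{1/2})$ and

$$\|JKJ-K\|\le2\|K(I-J)\|=O_p(n).$$

Lemma 1 gives $\|AP_\perp-JKJ\|=O_p(n\rho^2/T)$. Therefore $\|\mathcal A-\mathcal K\|=o_p(1)$.

Now condition on $D$ and apply (G2) with $\Sigma=\mathcal D(I+\mathcal D)^{-1}$. Here $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma/n=O_p(1/d_*)$, so

$$\|(I+\mathcal D)^{-1/2}(I+\mathcal K)(I+\mathcal D)^{-1/2}-I\|=o_p(1).$$

It follows that $(I+\mathcal A)^{-1}$, $(I+\mathcal K)^{-1}$, and $(I+\mathcal D)^{-1}$ differ by $o_p(1)$ in norm. Any continuous $\varphi$ on $[0,\infty]$ is a uniform limit of polynomials in $(1+y)^{-1}$. Thus

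$$\|\varphi(\mathcal A)-\varphi(\mathcal D)\|+\|\varphi(\mathcal K)-\varphi(\mathcal D)\|=o_p(1).\tag{IV.1}$$

For each $y>0$, the number of eigenvalues of $\mathcal D$ above $y$ is $N(y^{-b}+o_p(1))$. Weyl's inequality, applied to the three inverses, gives the same count for $\mathcal A$ and $\mathcal K$. In particular,

$$\lambda_k/(nd_*)\xrightarrow p1,\qquad \lambda_{k+1}/(nd_*)\xrightarrow p1.\tag{IV.2}$$

*Step 2: part (a).* Let $\mathcal B=nd_*(A_k^+-A_p^+)$. Then $\mathcal B=\mathcal BP$, $\mathcal B\mathcal A=P$, and $\|\mathcal B\|=O_p(1)$. By (III.3) and Lemma 1(b),

$$\|h_k-h_p-\mathcal B\mathcal Km\|=\|Ph\|=o_p(1).$$

Fix $\epsilon\in(0,1/2)$. Let $\chi:[0,\infty]\to[0,1]$ be continuous, equal to 0 on $[0,\epsilon/2]$, and equal to 1 on $[\epsilon,\infty]$. We split $m$ into $(I-\chi(\mathcal K))m$ and $\chi(\mathcal K)m$. Below, each $O_p$ term multiplied by a power of $\epsilon$ has asymptotic tail bounds that do not depend on $\epsilon$.

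For the first piece, $\Pi_l$ commutes with $\mathcal K$, so $\|\mathcal K(I-\chi(\mathcal K))m\|_\star\le\epsilon\|m\|_\star$. Lemma 3 gives

$$\|\mathcal B\mathcal K(I-\chi(\mathcal K))m\|\le\epsilon\,O_p(N^{1/2}).$$

For the second piece, $H=\chi(\mathcal K)-\chi(\mathcal D)$ has rank $O_p(N)$ and norm $o_p(1)$. By (III.4) applied to $H^2$,

$$\mathrm E(\|HX\|_{\rm F}^2\mid U^0,D)=\mathrm E\|x_t\|^2\,\|H\|_{\rm F}^2=o_p(N).$$

Thus $\|Hm\|=o_p(N^{1/2})$.

Let $m'=\chi(\mathcal D)m$. For any interval $\mathcal I$, the sum of $\|x_t\|^2$ over dates with $d_t/d_*\in\mathcal I$ has mean at most $CT\,\mathrm P(d_t/d_*\in\mathcal I)$. Since $\psi$ and $\|W\|_{\rm F}$ are $O_p(1)$, this gives $\|m'\|=O_p(N^{1/2})$. Using $\|\mathcal A-\mathcal K\|=o_p(1)$, we obtain

$$\|\mathcal B\mathcal K\chi(\mathcal K)m-Pm'\|=o_p(N^{1/2}).$$

Split $m'=m'_++m'_0+m'_-$ according to whether $d_t/d_*$ lies above, in, or below $[1-\epsilon,1+\epsilon]$. The same moment calculation gives $\|m_0'\|\le\epsilon^{1/2}O_p(N^{1/2})$.

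Take a continuous $\varphi$ equal to 0 on $[0,1+\epsilon/2]$ and 1 on $[1+\epsilon,\infty]$. Then $\varphi(\mathcal D)m'_+=m'_+$. By (IV.2), $P\varphi(\mathcal A)=\varphi(\mathcal A)$ with probability approaching one. So (IV.1) gives $\|Pm'_+-m'_+\|=o_p(N^{1/2})$. Taking instead $\varphi$ equal to 1 on $[0,1-\epsilon]$ and 0 on $[1-\epsilon/2,\infty]$ gives $\|Pm'_-\|=o_p(N^{1/2})$.

Let $m_{\mathcal T}$ equal $m$ on $\mathcal T$ and zero elsewhere. We have $\|m_{\mathcal T}-m'_+\|\le\|m'_0\|$. Letting $T\to\infty$ and then $\epsilon\to0$ yields

$$\|h_k-h_p-m_{\mathcal T}\|=o_p(N^{1/2}).\tag{IV.3}$$

Since $\|\widehat m(p)-m\|=o_p(1)$ by Lemma 1(b), part (a) follows.

*Step 3: part (b).* Put $y_t=d_t^{b/a}$ and $y_*=(T/N)^{1/a}$, so that $\mathcal T=\{t:y_t>y_*\}$. The vector $h_k-h_p$ lies in the range of $P$ and has norm $O_p(N^{1/2})$. Since $P\iota=0$ and $\|PF\|=O_p(1)$,

$$g^\top(h_k-h_p)=y^\top(h_k-h_p)+O_p(N^{1/2}).$$

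Write $y=y'+y''$, where $y'_t=y_t1\{y_t>\epsilon y_*\}$. Since $|y''_t|\le\epsilon y_*$, Lemma 3 gives $|y''^\top(h_k-h_p)|\le\epsilon\,O_p(Ny_*)$. Since $\mathrm E\|y'\|^2=O(Ny_*^2)$, (IV.3) gives

$$y'^\top(h_k-h_p)=\psi^\top\sum_{t\in\mathcal T}y_tx_t+o_p(Ny_*).$$

The sum has mean $\frac a{a-1}Ny_*\mathrm Ex_t$ and variance $O(Ny_*^2)$. Moreover, $\psi^\top\mathrm Ex_t\xrightarrow p1$, because $\psi^\top\widetilde X^\top\iota/T=1$. Let $\epsilon\to0$ and divide by $T$ to obtain (b).

*Step 4: part (c).* Lemma 1(b) gives $\widehat\gamma_g(p)=g^\top h/T+o_p(T^{-1/2})$, where

$$h=M\widetilde F(\widetilde F^\top M\widetilde F)^{-1}\widetilde F^\top\iota.$$

The entries of $T^{-1}W^\top(\iota:F:z)$ have conditional mean zero and conditional variance $O_p(\rho/(nT))=o_p(1/T)$. Also $W^\top W/T=O_p(1/T)$. We may therefore replace $\widetilde F$ by $F$:

$$\widehat\gamma_g(p)=g^\top MF(F^\top MF)^{-1}F^\top\iota/T+o_p(T^{-1/2}).\tag{IV.4}$$

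Expanding gives

$$\widehat\gamma_g(p)-\eta\gamma=T^{-1}\sum_t\big(\eta v_t+z_tv_t^\top(\Sigma^v)^{-1}\gamma\big)+o_p(T^{-1/2}).$$

The summands are i.i.d. with mean zero and variance $\Phi$. The central limit theorem and part (b) prove (c). □

***Proof of Theorem I.3.*** By (G1), $\|K\|\le\|U\|^2\le Cn$ with probability approaching one. By ergodicity, Lemma 1 applies with $\rho=\lceil n/\lambda_{\min}(\Lambda)\rceil=o(T)$. It gives $\lambda_p/n\xrightarrow p\infty$. Since $\mathrm E(x_tz_t)=0$, it also gives $\widehat\gamma_g(p)\xrightarrow p\eta\gamma$ and $z^\top m/T\xrightarrow p0$.

*Step 1: bilinear forms.* Fix $\zeta$ with $\operatorname{Im}\zeta>0$, and let $G=(K/n-\zeta I)^{-1}$. With $\mathcal E_t$ the $t$th column of $\mathcal E$, the Schur complement formula gives

$$G_{tt}=-\frac1{\zeta(1+d_t\widehat s_t)},\qquad \widehat s_t=\frac1n\mathcal E_t^\top\Big(\frac1n\sum_{t'\ne t}d_{t'}\mathcal E_{t'}\mathcal E_{t'}^\top-\zeta I\Big)^{-1}\mathcal E_t.$$

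Condition on the path of $(v_t,z_t,d_t)$. Given the other columns, $\widehat s_t$ has variance $O(1/n)$. By the rank-one perturbation bound, its mean is within $O(1/n)$ of $n^{-1}\operatorname{tr}(\mathcal ED\mathcal E^\top/n-\zeta I)^{-1}$. This normalized trace is bounded and converges to $s(\zeta)$. Hence $\max_t\mathrm E|\widehat s_t-s|\to0$.

Both $|G_{tt}|$ and $|q_t/\zeta|$ are at most $1/\operatorname{Im}\zeta$, the latter because $\operatorname{Im}(\zeta s)\ge0$. Therefore $\max_t\mathrm E|G_{tt}+q_t/\zeta|\to0$.

Let $y,y'$ be any two columns of $(X:z)$. By (III.4), the off-diagonal part of $y^\top Gy'/T$ has conditional second moment at most $CT^{-2}\max_ty_t^2\,\|y'\|^2=o_p(1)$. The ergodic theorem now gives the first limit in

$$T^{-1}y^\top Gy'\xrightarrow p-\zeta^{-1}\mathrm E(q_ty_ty_t'),\qquad (nT)^{-1}y^\top Ky'\xrightarrow p\mathrm E(d_ty_ty_t').\tag{IV.5}$$

The second follows in the same way from $\max_t\mathrm E|K_{tt}/n-d_t|\to0$. The limits are unchanged if $\widetilde X$ replaces $X$, since $\|W\|=o_p(T^{1/2})$.

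*Step 2: the limiting measure.* Let $\xi_{p+1},\dots,\xi_{T-1}$ be an orthonormal eigenbasis of $A$ on the range of $P_\perp$. With $Y=T^{-1/2}(g:R^\top R\iota/n)$, define the positive semidefinite matrix-valued measure

$$\mathcal M_T=\sum_{j=p+1}^{T-1}Y^\top\xi_j\xi_j^\top Y\,\delta_{\lambda_j/n}.$$

Its off-diagonal entry is

$$\nu_T=\sum_{j>p,\ \lambda_j>0}(\lambda_j/n)\,\widehat\eta_j\widehat\gamma_j\,\delta_{\lambda_j/n}.$$

By (III.2) and Lemma 1, $\|P_\perp Y-JY_0\|=o_p(1)$, where $Y_0=T^{-1/2}(z:Km/n)$. By Lemma 1(c), the Stieltjes transform of $\mathcal M_T$ is then $Y_0^\top G_JY_0+o_p(1)$, where block inversion gives

$$G_J=J(JKJ/n-\zeta I)^{-1}J=G-G\widetilde X\Gamma^{-1}\widetilde X^\top G,\qquad \Gamma=\widetilde X^\top G\widetilde X.$$

Both $\Gamma/T$ and its limit are invertible, because their imaginary parts are positive definite. From $G_Jm=0$ and $\widetilde X^\top m=Te_1$,

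$$G_JKm/n=m-TG\widetilde X\Gamma^{-1}e_1.\tag{IV.6}$$

The $(1,1)$, $(1,2)$, and $(2,2)$ entries of $Y_0^\top G_JY_0$ are therefore

$$\frac{z^\top G_Jz}T,\qquad \frac{z^\top m}T-z^\top G\widetilde X\Gamma^{-1}e_1,\qquad \frac{m^\top(K/n-\zeta I)m}T-Te_1^\top\Gamma^{-1}e_1.$$

All three have deterministic limits by (IV.5). Assumption I.3 implies

$$\mathrm E(q_tx_tz_t)=\mathrm E(q_tz_t)\,\mathrm Ex_t,\qquad \mathrm E(q_tx_tx_t^\top)e_1=\mathrm E(q_t)\,\mathrm Ex_t.$$

So the limit of the $(1,2)$ entry is $B(\zeta)$.

For each $w\in\mathbb R^2$, the positive measure $w^\top\mathcal M_Tw$ has mass $O_p(1)$ and, with probability approaching one, support in $[0,C]$. The Stieltjes continuity theorem and polarization show that $\mathcal M_T$ converges weakly in probability to a deterministic $\mathcal M$. Its off-diagonal entry is the required $\nu$. The representation of $B$ extends to $\zeta<0$ by continuity.

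*Step 3: parts (a)–(c).* Exclude those $\kappa$ for which $\mathcal F((x,\infty))=\kappa$ has several solutions, or for which $x_\kappa$ is an atom of $\operatorname{tr}\mathcal M$. There are at most countably many. Since $A-K$ has rank at most $p+2$, we have $\lambda_k/n\xrightarrow px_\kappa$. Since $|\nu_T|\le\operatorname{tr}\mathcal M_T$, the contribution of a shrinking neighborhood of $x_\kappa$ is negligible. Integrating $x^{-1}$ above $x_\kappa$ proves (a).

For (b), $\lambda_p/n\xrightarrow p\infty$ gives

$$\widehat\gamma_g^{\rm ridge}(\mu)=\widehat\gamma_g(p)+\int(x+\mu/n)^{-1}\nu_T(dx)+o_p(1).$$

By equicontinuity, the integral converges uniformly for $\mu/n$ in compact subsets of $(0,\infty)$.

For (c), $D^{1/2}JD^{1/2}$ dominates $1/C$ times a projector of rank $T-p-1$ that is independent of $\mathcal E$. By (G1) and $c\ne1$, $JKJ/n$ has $\min(n,T-1)-p$ eigenvalues bounded away from zero with probability approaching one. The rank of $AP_\perp$ is at most this number. Lemma 1(c) thus shows that the support of $\nu_T$ is bounded away from zero. The limiting bias is

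$$\int x^{-1}\nu(dx)=\lim_{y\downarrow0}B(-y).$$

At $\zeta=-y$, equation (I.4) reads $ys=1-c\,\mathrm E[d_ts/(1+d_ts)]$, and $s$ increases as $y\downarrow0$. If $c<1$, then $ys\ge1-c$, so $s\to\infty$. If $c>1$, positivity of the right-hand side keeps $s$ bounded, so $ys\to0$. In both cases $1/s\to\theta$, which proves (c).

*Step 4: part (d).* Let $\phi(d_t)=\mathrm E(z_t\mid d_t)$, and let $(d,q)$ and $(d',q')$ be independent copies of $(d_t,q_t)$. We have $\operatorname{Im}(q\overline{q'})=|qq'|^2(d'-d)\operatorname{Im}s$. Symmetrizing gives

$$\operatorname{Im}B=\operatorname{Im}s\cdot\frac{\mathrm E\big[(\phi(d)-\phi(d'))(d-d')\,|qq'|^2\big]}{2|\mathrm Eq|^2}.$$

The fraction is strictly positive whenever $\operatorname{Im}s>0$. By Stieltjes inversion, $\nu$ is a positive measure, and it has positive density wherever $\mathcal F$ does on $(0,\infty)$. All statements in (d) follow. □

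***Proof of Theorem I.4.*** Let $S^*=\operatorname{diag}(S_t^*)$. The signed returns have factors $f_t^*=S_t^*f_t$, with mean zero, and residual matrix $U^*=US^*$. By sign symmetry, replacing $U$ by $U^*$ preserves the joint law of the primitive variables and leaves them independent of $S^*$.

(a) Steps 1 and 2 in the proof of Theorem I.2 do not involve $g$, so they apply to the signed returns. Step 3 then shows that $z$ contributes the same leading term to the placebo as to the original estimator.

The remaining nonconstant part of $g$ is $y_t=\eta v_t$. It is sign-free, and its moment of order $a'>a$ gives $y_{[l_0]}=o_p((T/N)^{1/a})$. By Lemma 3, it contributes $o_p((N/T)^{1-1/a})=o_p(T^{-1/2})$ through the extra PCs.

Finally, $T^{-1}g^\top MF^*$ and $T^{-1}F^{*\top}\iota$ are both $O_p(T^{-1/2})$. By (IV.4), the first $p$ PCs contribute $o_p(T^{-1/2})$ to the placebo. The corrected estimator is therefore $\widehat\gamma_g(p)+o_p(T^{-1/2})$.

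(b) The signed data satisfy Assumption I.3 with

$$\gamma^*=0,\qquad \eta^*=0,\qquad v_t^*=S_t^*f_t,\qquad z_t^*=\eta v_t+z_t.$$

Since $\mathrm E(z_t^*\mid d_t)=\mathrm E(z_t\mid d_t)$, the function $B$ is unchanged. Apply Theorem I.3 to both samples and subtract.

(c) Lemma 1 applies with $\rho=1$. Let $G=\mu(K+\mu I)^{-1}$, so that $\|G\|\le1$ and $T/\operatorname{tr}G=O_p(1)$. Since $\mu/\lambda_p=O_p(1/T)$, the first $p$ terms of the ridge estimator sum to

$$\eta\gamma+z^\top h/T+O_p(T^{-1/2}).$$

By (III.2) and Lemma 1, the other terms sum to

$$T^{-1}z^\top J(JKJ+\mu I)^{-1}JKm+O_p(T^{-1/2}).$$

Identity (IV.6) also holds at $\zeta=-\mu/n$. Using it and $h+m=\iota$, we get

$$\widehat\gamma_g^{\rm ridge}(\mu)=\eta\gamma+\frac{\iota^\top z}T-e_1^\top(\widetilde X^\top G\widetilde X)^{-1}\widetilde X^\top Gz+O_p(T^{-1/2}).\tag{IV.7}$$

By (III.4), the independence of the $v_t$, and $\|W\|=O_p(1)$,

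$$\widetilde X^\top G\widetilde X=(\operatorname{tr}G)\,\mathrm E(x_tx_t^\top)+O_p(T^{1/2}),\qquad \widetilde X^\top Gz=(\mathrm Ex_t)\sum_tG_{tt}z_t+O_p(T^{1/2}).$$

Since $\mathrm E(x_tx_t^\top)e_1=\mathrm Ex_t$, it follows that

$$\widehat\gamma_g^{\rm ridge}(\mu)=\eta\gamma+\sum_t\Big(\frac1T-\frac{G_{tt}}{\operatorname{tr}G}\Big)z_t+O_p(T^{-1/2}).$$

The placebo is linear in $g$, and its matrix $G^*=S^*GS^*$ has the same diagonal as $G$. The same calculation shows that $z$ contributes the same sum to the placebo, up to $O_p(T^{-1/2})$.

It remains to consider $y_t=\eta v_t$. The pairs $(x_t^*,y_t)$ are i.i.d. with finite fourth moments, are independent of $U^*$, and satisfy $\mathrm E(x_t^*y_t)=0$. Thus (III.4) gives $\widetilde X^{*\top}G^*y=O_p(T^{1/2})$. By (IV.7) for the signed returns, with zero factor loading and $y$ in place of $z$, this part contributes $O_p(T^{-1/2})$. Subtracting the placebo proves (c). □
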